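# THE EXACT SOLVABILITY OF CONVEX POLYNOMIAL PROGRAMMING IN TIME POLYNOMIAL IN THE INPUT AND THE ANSWER

Claude

*Autonomous unpublished manuscript*

AN EXACT algorithm is given for minimizing a polynomial under any number of polynomial inequalities, where all the polynomials have integer coefficients and are convex on the whole space. Its running time on a Turing machine is polynomial in the length of the input (with degrees counted in unary) and the length of the shortest answer written in a single algebraic number field. If the nonlinear parts are given as polynomials in a fixed number of quadratic functions, the time is polynomial in the input alone.

We study the problem

$$g_0(x)\to\min,\qquad g_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in R^n, \tag{1}$$

where $g_0,\dots,g_m$ are polynomials with integer coefficients, each convex on $R^n$. Convexity is assumed and is not checked. The feasible set $X$ may be empty, unbounded, or without interior points.

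Each polynomial is written as a formula made of variables, binary integers, brackets and the signs $+,-,\times$. A power is written as a repeated product. The *input length* $L$ is $n$ plus the total length of these formulas. Each $g_i$ then has degree at most $L$, and the moduli of its coefficients sum to at most $2^L$.

The solutions of (1) are in general irrational. A *record* of a point $z$ consists of an irreducible integer polynomial, a rational interval isolating one of its real roots $\alpha$, and rational polynomials $r_j$ such that $z_j=r_j(\alpha)$ for every $j$. These polynomials are written as full lists of binary coefficients. For a rational point this amounts to the usual list of fractions.

Put $\theta(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. If $X\neq\emptyset$ and $g_0$ is bounded below on $X$, let $X^*$ be the set of optimal points. Otherwise let $X^*$ be the set of minimizers of $\theta$. To solve (1) *exactly* is to:

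a) decide whether $X$ is empty;

b) if it is not, decide whether $g_0$ is bounded below on $X$;

c) print a record of a point of $X^*$, from which the optimal value can be computed when it is finite.

We shall see that $X^*$ always contains a point with a record. The least length of such a record is denoted by $\ell$ and called the *length of the answer*.

**Theorem 1.** *There is a deterministic algorithm that solves every problem (1) with convex $g_0,\dots,g_m$ exactly, in Turing time polynomial in $L+\ell$. It is not given $\ell$, a bound on the solution, or the number field containing it.*

The dependence on $\ell$ cannot be removed. For example, the minimum of $x_n$ under $x_1\ge2$, $x_{j+1}\ge x_j^2$ is $2^{2^{n-1}}$. Since any algorithm needs $\ell$ steps for clause c), a family of problems (1) is exactly solvable in polynomial time if and only if its answers have polynomial length. The next theorem gives a large family of this kind.

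**Theorem 2.** *Fix $k$. Suppose that the convex polynomials in (1) are given in the form*

$$g_i(x)=p_i(Q_1(x),\dots,Q_k(x))+a_i\cdot x,\qquad i=0,\dots,m, \tag{2}$$

*where $p_i$ and $Q_j$ are integer polynomials written as formulas, $\deg Q_j\le 2$, and $a_i$ are integer vectors. Then (1) is solved exactly in time polynomial in the length of these data, with an exponent depending on $k$.*

Here $n$, $m$ and the degrees of the $p_i$ are unrestricted, and the $p_i$ and $Q_j$ need not be convex. The theorem of Kozlov, Tarasov and Khachiyan on convex quadratic programming [1] is the case $k=1$ with $p_0$ linear and the other $p_i$ constant. Theorem 2 also covers any number of convex quadratic constraints whose Hessians lie in a space of fixed dimension. With $k=2$ it covers a convex quadratic plus $\|x\|^{2r}$, minimized over any intersection of balls and half-spaces.

Recent extensions of [1] allow integer variables [2], find local minima with one negative eigenvalue [3], or make the operation count independent of a separable objective [4]. They keep the constraints linear and the objective quadratic. For higher degree, the closest result is that of Slot, Steurer and Wiedmer [5], who minimize a convex polynomial over a polyhedron in polynomial time, approximately in value. Exact methods for general convex functions are known when the minimizers form a rational polyhedron of bounded complexity [6, 7]. General algebraic methods [8] are exponential in $n$. Grigoriev and Pasechnik [9] find exact solutions of polynomial equations in a fixed number of quadratic functions, without convexity, but do not allow arbitrarily many additional linear terms or inequalities. We know of no earlier algorithm for (1) that is polynomial in the lengths of the input and the answer.

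As in [1], we locate the optimal value by bisection and then recognize it from an approximation. The use of lattice reduction in place of continued fractions comes from [10, 11]. The difficulty is that approximate feasibility says little about (1). The system $x_1^2\le0$, $x_{j+1}^2\le x_j$ has only the zero solution, yet the point $x_j=\varepsilon^{2^{-j}}$ violates it by only $\varepsilon$. Rounding once at the end would therefore need exponentially many digits. We instead find rational linear forms of the solution that are already well approximated, recognize their values exactly, and start again on the affine subspace so defined. This is a form of facial reduction [12] in which no error passes from one round to the next.

**1.** We use four known results. Each algorithm below runs in time polynomial in the length of its data, unless another bound is stated.

(T1) *Convex minimization* [6, Theorem 4.3.13]. Let $F$ be the maximum of finitely many convex polynomials on $R^r$, given by formulas whose constants are coordinates of a point with a given record. For rational $\rho,\varepsilon>0$ and $U=[-\rho,\rho]^r$, one can find a rational point $u\in U$ and a rational number $\varphi$ with

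$$F(u)\le\varphi\le\min_U F+\varepsilon .$$

The cited theorem needs only approximate values of $F$. It allows a small tolerance at the boundary of $U$. This is harmless, because near $U$ the function $F$ has a Lipschitz constant of polynomial length.

(T2) *Algebraic arithmetic* [8, 13]. One can check that a string is a record. From a record of $z$ and a formula $g$ with rational constants, one can compute $g(z)$ and the entries of $\nabla g(z)$ as elements of $\mathbb Q(\alpha)$, together with their signs, minimal polynomials, and approximations to a prescribed rational accuracy.

Also, if numbers $\alpha_1,\dots,\alpha_r$ with separate records generate a field of degree $D$, a common record can be found in time polynomial in $D$ and the lengths of these records. One adjoins the numbers in turn, keeping a primitive element $\sum c_j\alpha_j$ with integers $0\le c_j\le D^2$. The degrees and logarithmic heights of all such sums are polynomially bounded, so the lengths do not compound.

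(T3) *Recognition* [11]. There is a polynomial $q$ with the following property. Let a real algebraic number have a minimal integer polynomial of degree at most $P$, with coefficients at most $2^P$ in modulus. Then its record can be found from $P$, written in unary, and a rational approximation with error at most $2^{-q(P)}$.

(T4) *Linear inequalities* [14]. One can decide the consistency of a system of linear inequalities whose coefficients are coordinates of a point with a given record.

**2.** A convex polynomial that is constant on one segment is constant on every parallel line. This fact is classical, and related structure theorems and error bounds appear in [5, 15, 16]. We need an explicit approximate version.

**Lemma 1.** *Let $g$ be a convex real polynomial on $R^n$ of degree at most $d$, where $d\ge1$. Let $0<\gamma\le1$, and suppose that $|g(z+tv)-g(z)|\le\gamma$ for $0\le t\le1$. Then for every $y\in R^n$,*

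$$|\nabla g(y)\cdot v|\le\gamma^{1/d}\left[g(z)+g(2y-z)-2g(y)+C_d\right],\qquad C_d=(d+1)(2d)^d. \tag{3}$$

*Proof.* Put $T=\gamma^{-1/d}\ge1$. Interpolate the polynomial $g(z+tv)-g(z)$ at the nodes $0,1/d,\dots,1$. At $t=\pm T$ each Lagrange basis polynomial has modulus at most $(2dT)^d$. Hence

$$g(z\pm Tv)\le g(z)+(d+1)(2dT)^d\gamma=g(z)+C_d .$$

The point $y\pm Tv/2$ is the midpoint of $2y-z$ and $z\pm Tv$. Convexity gives

$$g(y)\pm\tfrac T2\,\nabla g(y)\cdot v\;\le\; g\!\left(y\pm\tfrac T2v\right)\;\le\;\tfrac12\left[g(2y-z)+g(z)+C_d\right].$$

The two signs together yield (3). ∎

Letting $\gamma\to0$ recovers the classical fact. Applying it after subtracting a linear function from $g$, we obtain

$$g(z+tv)=g(z)+ct\ \ (0\le t\le 1)\quad\Longrightarrow\quad \nabla g(y)\cdot v=c\ \ \text{for all }y. \tag{4}$$

**Lemma 2.** *For each $i$ one can find, in time polynomial in $L$, a nonempty set $Y_i\subseteq\{0,\dots,L\}^n$ of at most $n+1$ points with the following property. If $\nabla g_i(y)\cdot v$ has the same value at all $y\in Y_i$, then it has this value at all $y\in R^n$.*

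*Proof.* Write $\psi_v(y)=(\nabla g_i(y)-\nabla g_i(0))\cdot v$. This polynomial has degree less than $L$ in $y$ and is linear in $v$. Start with $Y_i=\{0\}$.

Compute a rational basis of the space $W$ of vectors $v$ for which $\psi_v$ vanishes on $Y_i$. For each basis vector $v$, evaluate $\psi_v(tv)$ at $t=0,\dots,L$. If all these values vanish, then $g_i(tv)$ is affine in $t$, and $\psi_v\equiv0$ by (4). If this happens for every basis vector, we are done.

Otherwise we have $v\in W$ and a rational point where $\psi_v\neq0$. Replace its coordinates one at a time by elements of $\{0,\dots,L\}$, keeping $\psi_v\ne0$. This is possible because a nonzero univariate polynomial of degree less than $L$ cannot vanish on that whole set. Add the resulting point to $Y_i$ and repeat.

Each repetition lowers $\dim W$. The basis is always computed afresh from gradients at points of $\{0,\dots,L\}^n$, so all numbers have length polynomial in $L$. ∎

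Let $B_i$ be the integer matrix with rows $\nabla g_i(y)$, $y\in Y_i$, and let $\mathbf 1$ be a vector of ones. Lemma 2 and (4) give the following statement.

**Assertion 1.** *For $v\in R^n$ and $c\in R$, these conditions are equivalent:*

(i) $B_iv=c\mathbf 1$;

(ii) *$g_i(x+tv)=g_i(x)+ct$ for all $x$ and $t$;*

(iii) *this equality holds for some $x$ and all $t\in[0,1]$.*

For $I\subseteq\{0,\dots,m\}$ put $V_I=\{v: B_iv=0,\ i\in I\}$, with $V_\emptyset=R^n$. Translations in $V_I$ preserve every $g_i$ with $i\in I$.

**3.** Clause b) does not depend on the length of the answer. The attainment of the minimum in the next lemma is the theorem of Belousov and Klatte [15]. We give the usual argument by recession directions, because we need it as an algorithm.

**Lemma 3.** *Suppose $X\ne\emptyset$. One can decide in time polynomial in $L$ whether $g_0$ is bounded below on $X$. If it is, the minimum is attained.*

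*Proof.* Let $S$ consist of $0$ and the indices of the constraints still retained, initially all of them. Consider the polyhedral cone

$$K_S=\{v:\ B_iv=c_i\mathbf 1\ \text{with}\ c_i\le0,\ \ i\in S\}.$$

The following tests are systems of rational linear inequalities.

If some $v\in K_S$ has $c_0<0$, the current problem is unbounded, by Assertion 1. Suppose instead that $c_0=0$ throughout $K_S$, and that some $v\in K_S$ has $c_j<0$. A point satisfying the other retained constraints can be moved along $v$ until it also satisfies constraint $j$, without changing $g_0$. We therefore delete $j$ from $S$ and repeat. Deletion preserves the set of values taken by $g_0$ at feasible points.

If unboundedness is never found, we end with $K_S=V_S$. Take $x'\in X$. The set

$$E=\{x\in V_S^\perp:\ g_0(x)\le g_0(x'),\ \ g_i(x)\le0\ \ (i\in S\setminus\{0\})\}$$

is closed and convex, and contains the projection of $x'$ onto $V_S^\perp$. If it were unbounded, it would contain a ray with a nonzero direction $v\in V_S^\perp$. On this ray each $g_i$, $i\in S$, would be a convex univariate polynomial bounded above, and so affine with nonpositive slope. Assertion 1 would give $v\in K_S=V_S$, a contradiction.

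Thus $E$ is compact. The reduced problem is invariant under translations in $V_S$, so it attains its minimum. Hence so does (1). ∎

Apply the lemma to the auxiliary problem

$$t\to\min,\qquad -t\le0,\qquad g_i(x)-t\le0,\quad i=1,\dots,m. \tag{5}$$

It is consistent and bounded, so $\theta$ attains its minimum. Therefore $X^*$ is nonempty in every case. This set is semialgebraic over $\mathbb Q$, and the real algebraic numbers form a real closed field. So $X^*$ contains an algebraic point, and $\ell$ is well defined.

**4.** Since $\ell$ is unknown, the algorithm must be able to tell when it has finished. We use a test of the kind introduced by Abrams and Kerzner [17], which needs no constraint qualification.

**Lemma 4.** *Given a record of $x$, one can decide whether $x$ is optimal for (1) in time polynomial in $L$ and the length of the record.*

*Proof.* Check by (T2) that $x\in X$, and find $J=\{i\ge1:g_i(x)=0\}$. We maintain a set $I\subseteq J$ such that $X\subseteq x+V_I$, starting with $I=\emptyset$. By convexity, the cone

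$$C_I=\{v\in V_I:\ \nabla g_i(x)\cdot v\le0,\ \ i\in J\}$$

contains $X-x$.

Using (T4), look for $j\in J\setminus I$ such that $\nabla g_j(x)\cdot v=0$ throughout $C_I$. If there is one, then for every $x'\in X$,

$$0\ge g_j(x')\ge\nabla g_j(x)\cdot(x'-x)=0.$$

So $g_j$ vanishes on the convex set $X$, and $B_j(x'-x)=0$ by Assertion 1. Add $j$ to $I$ and repeat.

When no such $j$ remains, a sum of vectors of $C_I$ gives $\bar v\in C_I$ with $\nabla g_j(x)\cdot\bar v<0$ for all $j\in J\setminus I$. We claim that $x$ is optimal exactly when no $v\in C_I$ has $\nabla g_0(x)\cdot v<0$. This condition is again tested by (T4).

If there is no such $v$, optimality follows from convexity and $X-x\subseteq C_I$. If there is one, choose $\delta>0$ so small that $v'=v+\delta\bar v$ still has $\nabla g_0(x)\cdot v'<0$. A short step along $v'$ preserves the functions indexed by $I$, decreases those indexed by $J\setminus I$, and keeps the inactive constraints satisfied. It also decreases $g_0$, so $x$ is not optimal. ∎

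**5.** Let $s\ge L$ be an integer, which will serve as a guess for the length of the answer. Call a point *short* if it has a record of length at most $s$.

**Assertion 2.** *There is a polynomial $P=P(s)$, independent of the problem, such that every short point $z$ satisfies $\|z\|_\infty\le2^P$ and $|g_0(z)|\le2^P$. Moreover, $g_0(z)$ and all entries of the vectors $B_iz$ have minimal integer polynomials of degree at most $P$, with coefficients at most $2^P$ in modulus.*

Indeed, by Lemma 2 and (T2), these minimal polynomials and those of the $z_j$ can be computed in time polynomial in $s$. They therefore have polynomial length, and Cauchy's bound on roots gives the bounds on the moduli. From now on we write $q=q(P)$, as in (T3).

For a real algebraic number $\beta$, consider the system

$$g_0(x)\le\beta,\qquad g_i(x)\le0,\quad i=1,\dots,m. \tag{6}$$

**Lemma 5.** *There is a procedure $A(s,\beta)$, with running time polynomial in $s$ and the length of the record of $\beta$, that either prints a record of a solution of (6) or reports failure. If (6) has a short solution, it does not fail.*

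The procedure is constructed in section 6. We first deduce Theorem 1 from it.

Suppose that (1) has an optimal point, with value $f^*$. For $s=L,2L,4L,\dots$ carry out the following stage.

(i) Bisect the interval $[-2^P,2^P]$ a total of $P+q+1$ times. At each midpoint $\beta$, keep the lower half if $A(s,\beta)$ succeeds and the upper half if it fails.

(ii) Apply (T3) to an endpoint of the final interval, obtaining a number $\beta^*$.

(iii) Run $A(s,\beta^*)$ and test its output by Lemma 4. Stop if the output is optimal.

If step (ii) gives no record within its time bound, or step (iii) gives no optimal point, pass to the next stage. Each stage takes time polynomial in $s$, and only an optimal point can be accepted.

Once $s\ge\ell$, there is a short optimal point. It solves (6) for every $\beta\ge f^*$, whereas (6) has no solution for $\beta<f^*$. Thus $A(s,\beta)$ succeeds exactly when $\beta\ge f^*$, and the final interval, of length $2^{-q}$, contains $f^*$. Assertion 2 and (T3) give $\beta^*=f^*$, so step (iii) produces an optimal point. The total time is polynomial in $L+\ell$.

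For an arbitrary problem (1), first apply this algorithm to (5). Every $z\in X^*$ gives an optimal point $(z,\theta(z))$ of (5). By (T2), the answer to (5) therefore has length polynomial in $L+\ell$. Let $(x,t)$ be the point found.

If $t>0$, then $X$ is empty and $x\in X^*$. If $t=0$, apply Lemma 3. In the unbounded case again $x\in X^*$. In the bounded case apply the algorithm to (1) itself. This proves Theorem 1, given Lemma 5.

**6.** We now prove Lemma 5. Write $\beta_0=\beta$ and $\beta_i=0$ for $i\ge1$, and put

$$\Gamma=2^{L+2}(2^P+2L)^L+C_L,\qquad \gamma=(2^{q+1}\Gamma)^{-L},\qquad \varepsilon=\frac{\gamma}{2m+2}.$$

These rational numbers have length polynomial in $s$.

Assume for now that (6) has a short solution, and fix one, $z$. It is used only in the analysis. Since $|g_j(x)|\le2^L\max\{1,\|x\|_\infty\}^L$, the bracket in (3), with $g=g_j$, $d=L$ and $y\in Y_j$, is at most $\Gamma$. Lemma 1 therefore gives the following statement.

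**Assertion 3.** *If $|g_j-g_j(z)|\le\gamma$ on the segment from $z$ to $x$, then $\|B_jx-B_jz\|_\infty\le2^{-q-1}$.*

The procedure works in rounds. At the start of a round it has a set $I\subseteq\{0,\dots,m\}$ and records of all entries of $B_iz$ for $i\in I$. Initially $I=\emptyset$.

Gaussian elimination on the integer matrices $B_i$ writes the solutions of $B_ix=B_iz$, $i\in I$, as

$$x(u)=w+Nu,\qquad u\in R^r .$$

Here $u$ consists of $r$ of the coordinates of $x$, the matrix $N$ is rational, and the coordinates of $w$ are rational linear combinations of the known numbers. All these rational coefficients have length polynomial in $L$. Find a common record of $w$ and $\beta$ by (T2).

By Assertion 2, $z=x(u^z)$ for some $u^z$ in the cube $U=[-2^P,2^P]^r$. When $r=0$, the cube is a single point. By Assertion 1,

$$g_i(x(u))=g_i(z)\le\beta_i\qquad\text{for all }u\text{ and all }i\in I. \tag{7}$$

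If $I$ contains every index, print $w$. Otherwise define, for $j\notin I$,

$$h_j(u)=g_j(x(u))-\beta_j,\qquad h=\max_{i\notin I}h_i,\qquad F_j=\max\{h,\ h_j+\gamma\}.$$

By (T1), find rational $u^j\in U$ and $\varphi_j$ such that

$$F_j(u^j)\le\varphi_j\le\min_UF_j+\varepsilon .$$

*Case 1: $\varphi_j\le2\varepsilon$ for every $j\notin I$.* Then $h_i(u^j)\le2\varepsilon$ for all $i,j\notin I$, and $h_j(u^j)\le2\varepsilon-\gamma$. Let $\bar u$ be the average of the points $u^j$, of which there are at most $m+1$. By convexity,

$$h_j(\bar u)\le2\varepsilon-\frac{\gamma}{m+1}=0,\qquad j\notin I.$$

Together with (7), this shows that $x(\bar u)$ satisfies (6) exactly. Print it.

*Case 2: $\varphi_j>2\varepsilon$ for some $j\notin I$.* Then $F_j>\varepsilon$ throughout $U$. On the convex set $E=\{u\in U:h(u)\le\varepsilon\}$ this forces

$$\varepsilon-\gamma<h_j(u)\le\varepsilon . \tag{8}$$

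Since $h(u^z)\le0$, the set $E$ contains $u^z$, and (T1) applied to $h$ finds a rational point $u\in E$. The segment from $u^z$ to $u$ lies in $E$. By (8), Assertion 3 applies with $x=x(u)$.

Round the entries of $B_jx(u)$ to binary fractions with $q+2$ places and error at most $2^{-q-1}$. They approximate the entries of $B_jz$ to within $2^{-q}$. By Assertion 2 and (T3), we recover those entries exactly. Add $j$ to $I$ and begin the next round.

Case 2 occurs at most $m+1$ times. Only $I$ and the records of the entries of $B_iz$ are carried between rounds. Their lengths are bounded by one polynomial in $s$, independent of the round. All these entries lie in $\mathbb Q(z)$, so together with $\beta$ they generate a field of degree at most $s\deg\beta$. Hence, when a short solution exists, the running time is bounded by a fixed polynomial in $s$ and the length of the record of $\beta$.

On an arbitrary input, run the same computation with this time limit and check any output against (6) by (T2). Report failure if the limit is reached, an operation is undefined, or the check fails. This proves Lemma 5 and completes the proof of Theorem 1. ∎

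**7.** To prove Theorem 2, note that substitution in (2) gives formulas of polynomial length, and that (5) again has the form (2) with the same $k$. By Theorem 1 it is enough to prove the next lemma. The reduction to a few parameters by linear algebra is in the spirit of [9].

**Lemma 6.** *Fix $k$. If a problem of the form (1), (2) has an optimal point, then its optimal point $x^0$ of least Euclidean norm has a record of length polynomial in the length of the data.*

*Proof.* Let $f^*$ be the optimal value, and put $\beta_0=f^*$ and $\beta_i=0$ for $i\ge1$. For $\delta>0$, let $x^\delta$ be the point of least norm satisfying

$$g_i(x)\le\beta_i+\delta,\qquad i=0,\dots,m.$$

We have $\|x^\delta\|\le\|x^0\|$, and every limit point as $\delta\to0$ is optimal. Since the optimal point of least norm is unique, $x^\delta\to x^0$.

The point $x^0$ satisfies the relaxed constraints strictly. If $J$ indexes those active at $x^\delta$, the Kuhn–Tucker theorem therefore gives

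$$x^\delta+\sum_{i\in J}\lambda_i\nabla g_i(x^\delta)=0,\qquad\lambda_i\ge0.$$

Put $y=(Q_1(x^\delta),\dots,Q_k(x^\delta))$ and $\mu=\sum_{i\in J}\lambda_i\nabla p_i(y)\in R^k$. Let the columns of $Z$ be an integer basis, of polynomial length, of $\{v:a_i\cdot v=0,\ i\in J\}$. Then $x^\delta$ solves the following system, which is linear in $x$:

$$a_i\cdot x=\beta_i+\delta-p_i(y)\quad(i\in J),\qquad Z^{T}\Big(x+\sum_{j=1}^k\mu_j\nabla Q_j(x)\Big)=0. \tag{9}$$

We claim that its solution set has dimension at most $k$. Let $H_j$ be the Hessian of $Q_j$. A solution $v$ of the homogeneous system lies in the column space of $Z$, and so satisfies

$$\|v\|^2+\sum_j\mu_j\,v\cdot H_jv=0.$$

Suppose also that $\nabla Q_j(x^\delta)\cdot v=0$ for all $j$. The chain rule and convexity give

$$\sum_j\mu_j\,v\cdot H_jv=\sum_{i\in J}\lambda_i\,v\cdot\nabla^2g_i(x^\delta)v\ge0,$$

whence $v=0$. Thus the space of homogeneous solutions maps injectively into $R^k$, which proves the claim.

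We can consequently make $x^\delta$ the only solution by prescribing at most $k$ of its coordinates. Denote their values by $\xi$. Choose $n$ independent equations and apply Cramer's rule. We obtain

$$x^\delta=\Phi(u)=\frac{(\Delta_1(u),\dots,\Delta_n(u))}{\Delta(u)},\qquad u=(y,\mu,\xi,\beta_0,\delta),\qquad\Delta(u)\ne0.$$

Regard the at most $3k+2$ entries of $u$ as independent variables. Then $\Delta,\Delta_1,\dots,\Delta_n$ are integer polynomials of polynomial degree and coefficient length. There are only finitely many choices of $J$, of the prescribed coordinates, and of the equations. So a single map $\Phi$ serves for a sequence $\delta\to0$, and $x^0$ lies in the closure of its image.

For an integer vector $c$, put

$$G(x)=(\theta(x),\ g_0(x),\ \|x\|^2,\ c\cdot x),$$

and let $\Sigma\subseteq R^4$ be the closure of $\{G(\Phi(u)):\Delta(u)\ne0\}$. It contains $G(x^0)$. Every point of $\Sigma$ is a value of $G$, because convergence of the third coordinate keeps the points $\Phi(u)$ bounded. The first three coordinates of $G$ attain their lexicographic minimum over $R^n$ only at $x^0$. Hence $c\cdot x^0$ is the last coordinate of the lexicographically least point of $\Sigma$.

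This description is a first-order formula whose number of variables depends only on $k$. After clearing denominators, its polynomials have polynomially bounded degrees, independently of $c$. Their coefficient lengths are polynomial in the length of the data and of $c$.

With a fixed number of variables, quantifier elimination [8, Theorem 14.16] produces polynomials whose degrees are polynomial in the original degrees, and whose coefficient lengths are polynomial in the original degrees and coefficient lengths. A quantifier-free formula defining a single real number must contain a nonzero polynomial vanishing at that number. Thus $c\cdot x^0$ is algebraic, and its degree has a polynomial bound $D$ independent of $c$.

Taking coordinate vectors for $c$ shows that each $x^0_j$ has a record of polynomial length. Taking $c$ so that $c\cdot x^0$ is a primitive element shows that $\mathbb Q(x^0)$ has degree at most $D$. By (T2), the coordinates have a common record of polynomial length. This proves Lemma 6 and Theorem 2. ∎

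**8.** Theorem 1 assumes that the polynomials themselves are convex. Weakening this to convexity of the feasible set would give a polynomial algorithm for comparing a sum of square roots with an integer.

Indeed, for positive integers $a_1,\dots,a_n,b$, consider maximizing $t$ subject to

$$0\le t\le1,\qquad y_j^2\le a_jt^2\quad(j=1,\dots,n),\qquad \sum_j y_j\ge bt .$$

The feasible set is convex. If $\sum_j\sqrt{a_j}<b$, it consists of the origin, and the answer has polynomial length. Otherwise the optimal value is $1$. An algorithm with the guarantee of Theorem 1, stopped after a suitable polynomial number of steps, would therefore print the origin exactly when $\sum_j\sqrt{a_j}<b$.

## REFERENCES

1. KOZLOV, M. K., TARASOV, S. P. and KHACHIYAN, L. G. The polynomial solvability of convex quadratic programming. *U.S.S.R. Comput. Maths. Math. Phys.*, **20**, 5, 223–228, 1980.

2. DEL PIA, A. Convex quadratic sets and the complexity of mixed integer convex quadratic programming. arXiv:2311.00099, 2023.

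3. KONTOGIANNIS, A., PAGOURTZIS, A. and PANAGEAS, I. The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880, 2026.

4. CUI, B., LI, H. and MIAO, X. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.

5. SLOT, L., STEURER, D. and WIEDMER, M. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.

6. GRÖTSCHEL, M., LOVÁSZ, L. and SCHRIJVER, A. *Geometric algorithms and combinatorial optimization*, 2nd ed. Springer, Berlin, 1993.

7. JIANG, H. Minimizing convex functions with rational minimizers. *J. ACM*, **70**, 1, 2023.

8. BASU, S., POLLACK, R. and ROY, M.-F. *Algorithms in real algebraic geometry*, 2nd ed. Springer, Berlin, 2006.

9. GRIGORIEV, D. and PASECHNIK, D. V. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, **14**, 20–52, 2005.

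10. CHANDRASEKARAN, R. and TAMIR, A. Optimization problems with algebraic solutions: quadratic fractional programs and ratio games. *Math. Programming*, **30**, 326–339, 1984.

11. KANNAN, R., LENSTRA, A. K. and LOVÁSZ, L. Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers. *Math. Comp.*, **50**, 235–250, 1988.

12. BORWEIN, J. M. and WOLKOWICZ, H. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, **83**, 495–530, 1981.

13. LENSTRA, H. W., Jr. Algorithms in algebraic number theory. *Bull. Amer. Math. Soc.*, **26**, 211–244, 1992.

14. BELING, P. A. Exact algorithms for linear programming over algebraic extensions. *Algorithmica*, **31**, 459–478, 2001.

15. BELOUSOV, E. G. and KLATTE, D. A Frank–Wolfe type theorem for convex polynomial programs. *Comput. Optim. Appl.*, **22**, 37–48, 2002.

16. YANG, W. H. Error bounds for convex polynomials. *SIAM J. Optim.*, **19**, 1633–1647, 2009.

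17. ABRAMS, R. A. and KERZNER, L. A simplified test for optimality. *J. Optim. Theory Appl.*, **25**, 161–170, 1978.
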